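# Robust Segmentation of Dependent Subspaces from Insufficient Samples, with the Critical Window for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to segment a union of subspaces when nothing is assumed about angles or conditioning. Consider $k$ subspaces of a known dimension $d$. They may be dependent and may intersect, provided that any two span at least $(1+\varepsilon)d$ dimensions and that $k/\varepsilon\le d^{c}$ for a small constant $c$. Suppose each carries $\nu\le d$ centered Gaussian samples with an arbitrary unknown covariance of rank $d$. We prove that the worst-case threshold for exact segmentation is
$$\nu=\frac d2+\Theta\big((d^3\log d)^{1/4}\big).$$
The lower bound applies to all algorithms. The upper bound takes polynomially many arithmetic operations and applies low-rank representation (LRR) to random projections of the data. For centered log-concave distributions, any cluster sizes between $(1+\varepsilon)d/2$ and $d$ suffice. In that regime the segmentation stays exact under suitably bounded adversarial noise. For fixed $k$ and $\varepsilon$, an additional adversarial corruption of rank $r$, up to a small constant times $d$, causes only $O(r)$ errors.

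## 1. Introduction

Data from several sources are often modeled by a union of linear subspaces, and *subspace segmentation* asks which samples share a subspace. Liu, Lin and Yu (2010) proposed to solve it by low-rank representation (LRR). Their guarantee needs no information about angles or covariances. It does need the subspaces to be independent and the sampling to be sufficient: each subspace must carry more samples than its dimension.

The sampling condition looks unavoidable. If independent subspaces of dimension $d$ carry at most $d$ generic samples each, the samples are linearly independent. LRR then returns the identity matrix, and every partition into groups of size at most $d$ fits the data perfectly. We show that segmentation remains possible down to about $d/2$ samples per subspace. This holds without independence and in the presence of corruption, and for Gaussian data we find the order of the second term of the threshold.

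**Previous Work.** The closest results fall into three groups.

The first concerns self-representation. On clean data the LRR solution is the shape interaction matrix of Costeira and Kanade (1998); see Wei and Lin (2011) and Liu et al. (2013). Liu, Xu and Yan (2012) proved that LRR recovers this matrix despite outliers, under incoherence conditions. Latent LRR (Liu & Yan, 2011) and fixed-rank representation (R. Liu et al., 2012) were designed for insufficient sampling, but do not establish a sampling threshold. Least squares regression provably gives a block-diagonal representation of insufficient samples when the subspaces are orthogonal (Lu et al., 2012). Ji et al. (2015) use rank truncation and entrywise powers of the shape interaction matrix, which are related to our affinities.

The second group treats dependent subspaces. Guarantees for sparse subspace clustering and thresholding require well-spread samples and a bound on the affinity between subspaces (Soltanolkotabi & Candès, 2012; Soltanolkotabi et al., 2014; Heckel & Bölcskei, 2015). Heckel et al. (2017) show that such guarantees survive random projection. Angle conditions can be avoided by list decoding (Bakshi & Kothari, 2021) and, for noiseless mixtures of regressions with standard Gaussian design, by the algorithm of Cao et al. (2026). Those methods recover the subspaces themselves, which takes at least $d$ samples from each.

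The third group clusters Gaussian mixtures. Davis et al. (2021) use the projector onto the row space of the data when the components have different means and a common unknown covariance, with more samples than ambient dimensions. Kammoun and Couillet (2023) study kernels that detect differences of covariance through squared inner products.

**Our Contributions.** We use random projection to create linear dependence. After projection to a dimension slightly above $d$, the subspaces are still distinct, but the samples of any two of them are dependent. The LRR solution is then far from block-diagonal, yet its squared entries carry the labels. For the arrangements described in the abstract, we prove the following.

- Equal Gaussian clusters of size between $d/2+C(d^3\log d)^{1/4}$ and $d$ can be segmented exactly in polynomial time (Theorem 3.1).
- With at most $d/2+c(d^3\log d)^{1/4}$ samples per subspace, every algorithm fails on some instance, even for independent subspaces. With $d/2+o(d^{3/4})$ samples, no algorithm separates two clusters better than chance in the worst case (Theorem 4.1).
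- The leading term $d/2$ persists for log-concave distributions and unequal clusters, under bounded noise and low-rank corruption chosen by an adversary (Theorem 3.2). The tolerated rank decays exponentially in $k\log(k/\varepsilon)$.

## 2. Problem Formulation

**Problem 2.1** *The columns of $X=[x_1,\dots,x_n]\in\mathbb R^{D\times n}$ come from subspaces $\mathcal S_1,\dots,\mathcal S_k$ of dimension $d$, where $k\ge2$. Let $\mathcal C_a$ be the set of indices drawn from $\mathcal S_a$, and $n_a=|\mathcal C_a|$. Given $X$, $d$, $k$ and the number $\varepsilon$ below, find the partition $\{\mathcal C_a\}$.*

**Assumption 1.** For some $\varepsilon\in(0,1/2]$, we have $\dim(\mathcal S_a+\mathcal S_b)\ge(1+\varepsilon)d$ for all $a\ne b$. Moreover $\kappa:=k/\varepsilon\le d^{c_0}$, where $c_0$ is a sufficiently small absolute constant.

**Assumption 2.** For $j\in\mathcal C_a$ we have $x_j=B_ag_j$, where $B_a\in\mathbb R^{D\times d}$ is an arbitrary unknown basis of $\mathcal S_a$. The $g_j$ are independent. Within a cluster they share a log-concave law with mean zero and identity covariance. The data are *Gaussian* if all these laws are $N(0,I_d)$.

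Throughout, $d$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $c_0$ is chosen last. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Running time counts operations on real numbers and Gaussian draws, and does not depend on the conditioning of the $B_a$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $d^C\exp(-d^{1/25})$. This allows a union bound over all $2^k$ sets of clusters.

For a set $V$ of samples, $X_V$ is $X$ with the other columns set to zero. For a set $J$ of clusters, put $\mathcal C_J=\bigcup_{a\in J}\mathcal C_a$ and $X_J=X_{\mathcal C_J}$.

## 3. Subspace Segmentation via Projected LRR

In this section $d/2\le n_a\le d$ for all $a$.

### 3.1. Projected Low-Rank Representation

For any matrix $Y$, the LRR problem
$$\min_Z\|Z\|_*\quad\text{s.t.}\quad Y=YZ$$
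has a unique solution $Z(Y)$, the orthogonal projector onto the row space of $Y$ (Wei & Lin, 2011; Liu et al., 2013). If $Y$ has full row rank, then $Z(Y)=Y^\top QY$ with $Q=(YY^\top)^{-1}$. We take $Y=\Phi X_V$, where $\Phi$ has independent $N(0,1)$ entries.

Almost surely, for every $J$ with $|J|\ge2$,
$$\operatorname{rank}X_J\ge\min\{|\mathcal C_J|,(1+\varepsilon)d\}.\tag{1}$$
Indeed, a new sample almost surely enlarges the current span unless that span contains its subspace. So either the samples are linearly independent, or their span contains some $\mathcal S_a$. In the second case it contains $\mathcal S_a$ together with the samples of another cluster $b$. By the same observation, these span at least $\min\{d+n_b,(1+\varepsilon)d\}=(1+\varepsilon)d$ dimensions.

We use the following standard perturbation bounds. Lemmas that are not proved in the text are proved in the appendix.

**Lemma 3.1** *Let $Y,Y'$ have the same size, and put $Z=Z(Y)$, $Z'=Z(Y')$.*

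*(a) If $\operatorname{rank}(Y-Y')\le r$, then $Z-Z'$ is a difference of two orthogonal projectors of rank at most $r$. In particular $\|Z-Z'\|_F^2\le2r$.*

*(b) If both matrices have full row rank, then*
$$\|Z-Z'\|\le\|Q^{1/2}(Y-Y')\|,\qquad\|Z-Z'\|_F\le\sqrt2\,\|Q^{1/2}(Y-Y')\|_F.$$

### 3.2. The Main Result

**Theorem 3.1** *Let Assumptions 1 and 2 hold with Gaussian data and $n_1=\dots=n_k=\nu$, where*
$$\frac d2+C(d^3\log d)^{1/4}\le\nu\le d.$$
*A randomized algorithm running in time polynomial in $n$ and $D$ recovers the partition exactly with probability at least $1-d^{-5}$.*

The proof uses two procedures. The first splits any union of clusters that contains at least $(1+\varepsilon)d$ samples. The second separates two clusters that together have only slightly more than $d$ samples.

### 3.3. Splitting a Union of Clusters

This subsection does not need Gaussian data. Call $J$ *wide* if $|\mathcal C_J|\ge(1+\varepsilon)d$. Set
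$$m=\lfloor(1+\tfrac\varepsilon2)d\rfloor,\quad\gamma=\frac\varepsilon6,\quad\xi=d^{-2/5},\quad\tau=\frac{\kappa^{C_1}}{\sqrt d},\quad\beta=\kappa^{-C_2}\le\gamma,\quad\eta=\frac\beta{100k}.$$
The absolute constants $C_1,C_2$ are fixed in the proof of Lemma 3.2. Draw one Gaussian matrix $\Phi\in\mathbb R^{m\times D}$.

Given an $n\times n$ orthogonal projector $Z$, define an affinity matrix by
$$W_{ii}=0,\qquad W_{ij}=\min\{Z_{ij}^2,\tau^2\}/\tau\quad(i\ne j).$$
Each entry is a 2-Lipschitz function of $Z_{ij}$ and is at most $|Z_{ij}|$. Hence the columns of $W$ have norm at most one. Give sample $j$ two features:
$$\phi_j=\min\{Z_{jj},1-\gamma\}\in\mathbb R,\qquad\phi'_j=W^2e_j/\sqrt n\in\mathbb R^n.\tag{2}$$

**Lemma 3.2** *Let $J$ be wide and $Z=Z(\Phi X_J)$. Condition on $\Phi$, outside a null set, and put $\ell_a=\mathbb EZ_{jj}$ for $j\in\mathcal C_a$, $a\in J$. Then $\min_{a\in J}\ell_a\le1-2\gamma$, and the following hold.*

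*(a) W.o.p., $|\phi_j-\min\{\ell_a,1-\gamma\}|\le\xi$ for all $a\in J$ and $j\in\mathcal C_a$.*

*(b) Suppose all $\ell_a\le1-\gamma$. There are deterministic vectors $\mu_a$, two of them at distance at least $\beta$, such that w.o.p. $|\phi'_j-\mu_a|\le2\xi$ for all $a\in J$ and $j\in\mathcal C_a$.*

Thus the features form tight groups, and at least two of the groups are well separated. Algorithm 1 looks for a gap between them.

> **Algorithm 1: Splitting a set $V$**
>
> 1. Apply $\Phi$ to the observed columns in $V$, solve LRR, and compute the features (2).
> 2. Search over $i\in V$ and $t\in\{5\eta,10\eta,\dots,5(4k+1)\eta\}$ for a pair with two properties:
>    - fewer than $d/4$ indices $j\in V$ satisfy $\big||\phi_j-\phi_i|-t\big|\le2\eta$;
>    - $V_1=\{j\in V:|\phi_j-\phi_i|\le t\}$ and $V_2=V\setminus V_1$ each have at least $d/4$ elements.
> 3. If there is no such pair, repeat the search with $\phi'$ in place of $\phi$.
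> 4. Return $V_1,V_2$.

The next lemma is stated in a form that also covers corrupted data. Call $j\in V\cap\mathcal C_J$ *good* if both its computed features are within $\eta/2$ of the features obtained from $Z(\Phi X_J)$.

**Lemma 3.3** *Let $J$ be wide and suppose the events of Lemma 3.2 hold. Suppose fewer than $d/4$ elements of $V\cup\mathcal C_J$ fail to be good. Then Algorithm 1 returns a split. Moreover, $J$ has a partition into nonempty sets $J_1,J_2$ such that every good element of $\mathcal C_{J_l}$ lies in $V_l$.*

**Proof.** Consider a feature for which the good elements of each cluster lie within $\eta$ of a center. Each cluster has more than $d/4$ good elements, and their distances to any fixed point differ by at most $2\eta$. If a radius $t$ separated two of them, all would lie in the shell tested in step 2. So an accepted split never separates good elements of one cluster. Each side contains a good element because it has at least $d/4$ elements.

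Suppose also that two centers are at distance at least $\beta$, and choose a good $i$ in one of these two clusters. The $4k+1$ shells are disjoint and $|V|\le kd$, so one shell has fewer than $d/4$ elements. Its radius lies between $2\eta$ and $\beta-2\eta$. It therefore separates the good elements of the two clusters, and it is accepted.

Since $2\xi\le\eta/2$, the first paragraph applies to $\phi$. If the search with $\phi$ fails, then all $\ell_a\le1-\gamma$, since otherwise two centers would differ by at least $\gamma\ge\beta$. By Lemma 3.2(b), both paragraphs then apply to $\phi'$. ∎

### 3.4. Separating Two Clusters in the Critical Window

In this subsection $X$ consists of two Gaussian clusters of size $\nu$, and $n=2\nu<(1+\varepsilon)d$. By (1) its columns are linearly independent. Let $s\in\{\pm1\}^n$ be the labels, and put
$$S=\operatorname{diag}(s),\qquad L=\log n,\qquad p=\lfloor(n-d)/2\rfloor.$$
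Draw a new Gaussian matrix $\Phi\in\mathbb R^{(n-p)\times D}$. Then $P=I-Z(\Phi X)$ is a projector of rank $p$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$, write $\circ$ for the entrywise product, and define
$$M=\Pi\big(P\circ P-(p/n)^2I\big)\Pi.$$
The analysis uses
$$t=\operatorname{tr}(PS),\qquad q=\operatorname{tr}(PSPS),\qquad\Delta=q-p^2/n,\qquad N=M-\Delta ss^\top/n^2.$$
We regard $\Delta$ as the signal and $N$ as the noise. The next two lemmas assume
$$p^4\ge C_*n^3L\tag{3}$$
for a sufficiently large constant $C_*$. The other constants do not depend on $C_*$.

**Lemma 3.4** *With probability at least $1-n^{-10}$, both of the following hold.*

*(a) For every $j$, $|P_{jj}-(p+s_jt)/n|\le C_0\sqrt{pL}/n$.*

*(b) Put $\omega=\sqrt{qL}+p\sqrt{L/n}+L$. If $|t|\le3C_0\sqrt{pL}$, then $\|Ns\|_\infty\le C\omega/n$ and*
$$|y^\top Nz|\le\frac{C\omega}n\big(|\operatorname{supp}y|+|\operatorname{supp}z|\big)\quad\text{for all }y,z\in\{0,\pm1\}^n.$$

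**Lemma 3.5** *With probability at least $1-n^{-10}$, either $|t|>3C_0\sqrt{pL}$ or $\Delta\ge p^3/n^2$.*

Lemma 3.5 holds uniformly over all angles and covariances. Comparing its signal $p^3/n^2$ with the noise level $p\sqrt{L/n}$ gives (3), and hence the exponent $3/4$.

> **Algorithm 2: Separating two clusters**
>
> 1. Compute $P$. If $\max_jP_{jj}-\min_jP_{jj}>4C_0\sqrt{pL}/n$, split the diagonal at its median and stop.
> 2. Maximize $\langle M,H\rangle$ over $H\succeq0$ with unit diagonal, to additive accuracy 1. Let $\hat s$ be the sign vector of a leading eigenvector of the solution.
> 3. Repeat $\hat s\leftarrow\operatorname{sign}(M\hat s)$ for $\lceil\log_2n\rceil$ rounds.

The analysis of step 2 follows Guédon and Vershynin (2016). Refining a rough solution by local votes is also standard in community detection (Abbe et al., 2016).

**Lemma 3.6** *Under (3), Algorithm 2 recovers the two clusters with probability at least $1-2n^{-10}$.*

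**Proof.** Assume the events of Lemmas 3.4 and 3.5. If step 1 stops, Lemma 3.4(a) gives $|t|>C_0\sqrt{pL}$. The diagonal entries of the two clusters then lie in disjoint intervals, and the split is correct.

Otherwise $|t|\le3C_0\sqrt{pL}$, so $\Delta\ge p^3/n^2\ge n^{1/4}$. We have
$$\omega\le\sqrt{\Delta L}+2p\sqrt{L/n}+L.$$
By (3), $\omega/\Delta$ is therefore smaller than any prescribed constant once $C_*$ and $d$ are large.

Grothendieck's inequality says that $|\langle N,H\rangle|\le2\max_{y,z\in\{\pm1\}^n}|y^\top Nz|$ for every feasible $H$. This is at most $C\omega$. Comparing the computed $H$ with $ss^\top$ gives $s^\top Hs\ge\frac9{10}n^2$. Since $\operatorname{tr}H=n$, the leading eigenvalue lies in $[9n/10,n]$ and all others are at most $n/10$. The leading unit eigenvector $u$ thus satisfies $\langle u,s\rangle^2\ge4n/5$. After a global change of sign, $\hat s$ has at most $n/5$ errors.

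Suppose now that $\hat s=s-2y$ has $e\le n/4$ errors. Then
$$s_j(M\hat s)_j\ge\frac\Delta{2n}-\frac{C\omega}n-2s_j(Ny)_j\ge\frac\Delta{4n}-2s_j(Ny)_j.$$
Let the next iterate have $e'$ errors, and let $z$ be the restriction of $s$ to them. Summing over these errors gives
$$\frac{e'\Delta}{4n}\le2z^\top Ny\le\frac{C\omega(e+e')}n.$$
Hence $e'\le e/2$, and step 3 removes all errors. ∎

### 3.5. The Complete Algorithm

> **Algorithm 3: Recursive segmentation with size threshold $n_0$**
>
> Start from the set of all samples. While some set has at least $n_0$ elements, replace it by the two sets returned by Algorithm 1. Report failure if no split is found.

**Proof (of Theorem 3.1).** Run Algorithm 3 with $n_0=(1+\varepsilon)d$. By a union bound, we may assume the events of Lemma 3.2 for all wide $J$ at once. If $V=\mathcal C_J$, every element of $V$ is good. By Lemma 3.3 and induction, every set produced is a union of whole clusters.

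Since $3\nu\ge n_0$, each final set consists of one or two clusters. Apply Algorithm 2 to those of size $2\nu$. The hypothesis on $\nu$ gives (3). The pairs that arise depend on the data, so we take a union bound in Lemma 3.6 over all $\binom k2$ pairs. The total failure probability is at most $d^{-5}$. There are fewer than $k$ calls to the two procedures, each taking polynomial time. ∎

### 3.6. Robustness to Adversarial Corruption

Suppose we observe $\hat X=X+R+E$, where $R$ has low rank and $E$ has bounded norm. Both may depend on $X$ and the labels, but not on the algorithm's matrix $\Phi$. A corruption of rank $r$ can, for example, replace any $r$ samples by arbitrary outliers, or overwrite any $r$ coordinates of all samples.

We measure the noise against
$$\sigma=\min_{a\ne b}\sigma_{\lceil(1+\varepsilon)d\rceil}(X_{\{a,b\}}),$$
where $\sigma_i$ is the $i$-th largest singular value. This is the smallest operator norm of a perturbation that reduces some pair of clusters to rank below $(1+\varepsilon)d$.

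**Theorem 3.2** *Let Assumptions 1 and 2 hold, with $(1+\varepsilon)d/2\le n_a\le d$ for all $a$. Suppose*
$$\operatorname{rank}R\le r\le\kappa^{-Ck}d,\qquad\|E\|\le\kappa^{-C}\sigma.$$
*With probability at least $1-d^{-5}$, Algorithm 3 applied to $\hat X$ with $n_0=(1+\varepsilon/2)d$ returns $k$ sets and mislabels at most $\kappa^{Ck}r$ samples. If $R=0$, the segmentation is exact.*

**Proof.** Every $J$ with $|J|\ge2$ is wide, and $\sigma>0$ by (1). Assume the events of Lemma 3.2 for all such $J$.

The restriction of $\Phi$ to the top $\lceil(1+\varepsilon)d\rceil$ left singular directions of $X_J$ is a standard Gaussian matrix. So is its restriction to the column space of $E$. The singular values of an $a\times b$ Gaussian matrix with $a\ge b$ lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$. Hence w.o.p.
$$\sigma_m(\Phi X_J)\ge c\varepsilon\sqrt d\,\sigma,\qquad\|\Phi E\|\le3\sqrt n\,\|E\|.$$
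Put $Z=Z(\Phi X_J)$, $Z'=Z(\Phi(X+E)_J)$ and $\eta'=\eta/20$. Both projected matrices have full row rank, and Lemma 3.1(b) gives $\|Z-Z'\|\le\eta'$ for all wide $J$.

Suppose the current set $V$ satisfies $|V\triangle\mathcal C_J|=e$, with $J$ wide and
$$r+e\le(\eta')^2\varepsilon d/20.\tag{4}$$
The matrix $\hat X_V-(X+E)_J$ has rank at most $r+e$. By Lemma 3.1(a), $\hat Z=Z(\Phi\hat X_V)$ satisfies $\|\hat Z-Z'\|_F^2\le2(r+e)$. It follows that $\|\hat Z-Z\|_F\le2\eta'\sqrt n$, and that all but at most $2(r+e)/(\eta')^2$ columns of $\hat Z-Z$ have norm at most $2\eta'$. For each such column $j$, the first feature changes by at most $2\eta'$. The second changes by at most
$$\frac{\|\hat W-W\|_F}{\sqrt n}+|(\hat W-W)e_j|\le8\eta'<\frac\eta2.$$
So at most $e'=e+2(r+e)/(\eta')^2$ elements of $V\cup\mathcal C_J$ fail to be good. By (4), $e'<\varepsilon d/2\le d/4$. Lemma 3.3 gives a split with $|V_l\triangle\mathcal C_{J_l}|\le e'$. Since $e'<\varepsilon d/2$, the set $V_l$ has at least $n_0$ elements exactly when $|J_l|\ge2$.

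At the root, $e=0$. Each level multiplies $r+e$ by at most $3/(\eta')^2$, which is bounded by a fixed power of $\kappa$, and the depth is less than $k$. For $C$ large enough, (4) therefore holds throughout. Summing the errors over the $k$ final sets proves the theorem. ∎

## 4. The Matching Lower Bound

**Theorem 4.1** *Let $d,\nu\to\infty$. Consider two independent $d$-dimensional subspaces of $\mathbb R^{2d}$ with $\nu$ Gaussian samples each. For every algorithm, regardless of running time, the following hold.*

*(a) If $\nu\le d/2+c(d^3\log d)^{1/4}$, there are instances on which it recovers the partition with probability $o(1)$.*

*(b) If $\nu\le d/2+o(d^{3/4})$, there are instances on which it mislabels an expected fraction $1/2-o(1)$ of the samples.*

Part (a) extends to any $k$ by placing further subspaces on new coordinates. It therefore matches Theorem 3.1, and it shows that the constant $1/2$ in Theorem 3.2 cannot be lowered. The instances are badly conditioned, and well-separated subspaces can need fewer samples.

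We hide the labels with a random triangular map, in the spirit of the triangular invariance used by James and Stein (1961), and with a random rotation. The next lemma controls the rotation.

**Lemma 4.1** *For $m\ge3$, let $\psi(F)=\log\mathbb E\exp\langle O,F\rangle$ with $O$ uniform in $SO(m)$. On the set $\|F\|\le(m-2)/8$, the gradient $\nabla\psi$ is $(C/m)$-Lipschitz in the Frobenius norm, and $\|\nabla\psi(F)\|\le C\|F\|/m$.*

**Proof (of Theorem 4.1).** It suffices to prove the bounds on average over a random instance. In this proof put $n=2\nu$ and $m=\max\{n-d,\lceil\sqrt d\rceil\}=o(d)$.

*The instance.* Divide the indices into $\nu$ pairs. Label each pair $(1,-1)$ or $(-1,1)$, uniformly and independently, and put $S=\operatorname{diag}(s)$. Divide the $d\times n$ Gaussian coefficient matrix into $G_1$, with $d-m$ rows, and $G_2$, with $m$ rows. Let $O$ be uniform in $SO(m)$, and let $\Gamma_2,\Gamma_3,\Gamma_4$ be independent standard Gaussian matrices. The data matrix has four blocks of rows:
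$$X_1=G_1,\qquad X_2=G_2+\lambda\Gamma_2X_1,\qquad X_3=OG_2S+\lambda\Gamma_3X_1,$$
$$X_4=G_1S+\lambda'\Gamma_4[X_1;X_2;X_3],$$
where semicolons denote vertical stacking. Given $O$ and the $\Gamma_i$, each column is a fixed invertible image of $(g_1,g_2,\pm Og_2,\pm g_1)$. The two signs give independent subspaces, so this is a valid instance.

*Reducing the observation.* Let the columns of $V$ be a uniformly random orthonormal basis of $\ker G_1$. Their number is $p=(n-d+m)_+\le2m$.

The stack $[X_1;X_2;X_3]$ has rank $n$ almost surely. Indeed, its row space is spanned by the rows of $G_1$, $G_2(I+S)$ and $G_2(I-S)$, and $d+m\ge n$. As $\lambda'\to\infty$, deleting the term $G_1S$ from $X_4$ therefore changes the joint law of data and labels by a vanishing amount in total variation. After this deletion, $X_4$ can be generated from the other blocks.

In the same way, as $\lambda\to\infty$, we may delete the components of $G_2$ and $OG_2S$ in the row space of $G_1$. Choose $\lambda$ large and then $\lambda'$ large. Up to $o(1)$ in total variation, the data can be generated, without the labels, from
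$$G_1,\qquad V,\qquad U_1=G_2V,\qquad U_2=OG_2SV.$$
We give these to the algorithm. The pair $(G_1,V)$ is independent of $s$.

*Comparing neighboring labelings.* Let $s'$ be obtained from $s$ by reversing one pair. Given $(G_1,V)$, let $h(U_1,U_2)$ be the log-likelihood ratio of $s'$ to $s$. If $p=0$, then $h=0$ and we can pass to the conclusion. Otherwise $n\asymp d$. Put $T=V^\top SV$ and $T'=V^\top S'V$. With probability $1-o(1)$, for all $\nu$ neighbors $s'$,
$$\|T\|,\|T'\|\le\alpha:=C\sqrt{m/n},\qquad\|T-T'\|_F\le\delta:=Cm/n.\tag{5}$$
To see this, note that $Vu$ is uniform on the sphere for each unit $u$. Since $\operatorname{tr}S=0$, we have $\Pr(|u^\top Tu|>x)\le2e^{-cnx^2}$. A net of size $9^p$ then bounds $\|T\|$. Also, all rows of $V$ have squared norm at most $Cm/n$, except with probability $ne^{-m}$. This bounds $T-T'$. Fix $s$ and $V$ satisfying (5).

Given $O$, the rows of $[U_1,\,O^\top U_2]$ are independent centered Gaussians with covariance $\left[\begin{smallmatrix}I&T\\T&I\end{smallmatrix}\right]$. Put $\Omega=(I-T^2)^{-1}$ and $F=U_2\Omega TU_1^\top$, and define $\Omega',F'$ from $T'$. Averaging the density over $O$ gives
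$$h=\text{const}-\frac12\sum_{i=1}^2\operatorname{tr}\big(U_i(\Omega'-\Omega)U_i^\top\big)+\psi(F')-\psi(F).$$

The convex set $\mathcal K=\{\|U_1\|,\|U_2\|\le4\sqrt m\}$ has probability $1-o(1)$ under both labelings. On this set $\|F\|,\|F'\|\le Cm\alpha=o(m)$ and $\|F-F'\|_F\le Cm\delta$. We also have $\|\Omega'-\Omega\|_F\le C\alpha\delta$ and $\|T'\Omega'-T\Omega\|_F\le C\delta$. Now
$$\nabla_{U_2}h=-U_2(\Omega'-\Omega)+\big(\nabla\psi(F')-\nabla\psi(F)\big)U_1T'\Omega'+\nabla\psi(F)U_1(T'\Omega'-T\Omega).$$
By Lemma 4.1, each term has Frobenius norm at most $C\sqrt m\,\alpha\delta$. The gradient in $U_1$ is bounded in the same way. Thus $h$ is $\ell$-Lipschitz on $\mathcal K$, with
$$\ell=Cm^2/n^{3/2}.$$

Both $h$ and $\mathcal K$ are invariant under rotations of $U_2$ from the left. We may therefore compute their laws under $s$ with $O=I$, in which case $(U_1,U_2)$ is Gaussian with covariance at most $2I$. Let $\tilde h$ be an $\ell$-Lipschitz extension of $h$ from $\mathcal K$. Gaussian concentration gives $\operatorname{Var}\tilde h\le2\ell^2$ and
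$$1-o(1)=\Pr\nolimits_{s'}(\mathcal K)=\mathbb E_s[e^h\mathbf 1_{\mathcal K}]\le\mathbb Ee^{\tilde h}\le\exp(\mathbb E\tilde h+\ell^2).$$
Hence $\mathbb E\tilde h\ge-\ell^2-o(1)$.

*Conclusion.* In case (a), a small $c$ gives $\ell^2\le\frac14\log n$. By Chebyshev's inequality, $h\ge-\frac12\log n$ with probability $1-o(1)$, uniformly over the neighbors. By Markov's inequality, with probability $1-o(1)$ this holds for at least half of them. The posterior probability of the true labeling is then at most $2\sqrt n/\nu$. Any estimator therefore equals $\pm s$ with probability at most $4\sqrt n/\nu+o(1)=o(1)$.

In case (b), $\ell\to0$. The total variation distance $\mathbb E_s(1-e^h)_+$ between neighbors then tends to zero. If $i$ and $j$ belong to different pairs, reversing the pair of $i$ changes the sign of $s_is_j$. So $\mathbb E[\hat s_i\hat s_js_is_j]=o(1)$ uniformly, for any estimator $\hat s\in\{\pm1\}^n$. Summing gives $\mathbb E\langle\hat s,s\rangle^2=o(n^2)$, which proves (b). ∎

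## 5. Conclusion and Future Work

For the arrangements in Assumption 1, segmentation needs neither independent subspaces nor enough samples to span them. With equal Gaussian clusters, the worst-case threshold is $d/2+\Theta((d^3\log d)^{1/4})$ samples per subspace, and an algorithm based on projected LRR attains it. The leading term is unchanged for log-concave data and under the corruption of Theorem 3.2. Several questions remain open.

- What is the constant in the second term, and does the same window hold for log-concave data?
- Our analysis allows only $d^{c_0}$ subspaces. How many can be handled in polynomial time with fewer than $d$ samples each?
- Can the factor $\kappa^{Ck}$ in Theorem 3.2 be made polynomial in $\kappa$?

## Appendix

**Proof (of Lemma 3.1).** (a) The space $\{u^\top Y:u^\top(Y-Y')=0\}$ has codimension at most $r$ in both row spaces. Subtract its projector from $Z$ and from $Z'$.

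(b) The rows of $Q^{1/2}Y$ are orthonormal, and
$$Q^{1/2}Y(I-Z')=Q^{1/2}(Y-Y')(I-Z').$$
The singular values of the left side are the sines of the principal angles between the row spaces. The nonzero eigenvalues of $Z-Z'$ are the nonzero sines, each taken with both signs. ∎

For Lemma 3.2 we use three facts about independent, centered, isotropic log-concave vectors.

**(F1)** Each such vector in $\mathbb R^d$ has Poincaré constant at most $C\log d$ (Klartag, 2023), and so does any product of their laws. A 1-Lipschitz function therefore deviates from its mean by more than $u$ with probability at most $C\exp(-cu/\sqrt{\log d})$ (Ledoux, 2001). There are two consequences. First, a random point is w.o.p. within $d^{1/20}$ of any fixed set of probability at least $1/d$. Second, by Lipschitz extension, a function bounded by one that is $\lambda$-Lipschitz on a set of overwhelming probability is w.o.p. within $\lambda d^{1/20}+1/d$ of its mean.

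**(F2)** Let $G$ have $h\le d$ identically distributed columns of this kind. Then $\|G\|\le C\sqrt d$ with probability at least $1-e^{-c\sqrt d}$. On any fixed subspace of dimension $\lfloor ch\rfloor$, we have $|G^\top v|\ge\sqrt h\,|v|/2$ for all $v$, with probability at least $1-e^{-c\sqrt h}$ (Adamczak et al., 2010).

**(F3)** A quadratic polynomial $f$ of a log-concave vector satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$. If $f\ge0$ and $\mathbb Ef>0$, then $\Pr(f\le u\,\mathbb Ef)\le C\sqrt u$ (Carbery & Wright, 2001). Integration gives $\mathbb E(1+f)^{-1}\le C(\mathbb Ef)^{-1/2}$.

**Proof (of Lemma 3.2).** Ignore the zero columns, write $Y=\Phi X_J$, and rename $\Phi B_a$ as $B_a$. Let $G_a$ be the coefficient matrix of cluster $a$. Each $B_a$ is injective. By (1), $Y$ almost surely keeps full row rank after any $\lfloor\varepsilon d/2\rfloor$ columns are deleted. The average of the $\ell_a$, weighted by cluster size, is
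$$m/|\mathcal C_J|\le(1+\varepsilon/2)/(1+\varepsilon)\le1-2\gamma.$$

*Step 1: if $\ell_a\le1-\gamma$, then w.o.p.*
$$\|Q^{1/2}B_a\|\le\rho:=C\gamma^{-2}d^{-1/2}\quad\text{and}\quad|Z_{jj}-\ell_a|\le\xi\ \ (j\in\mathcal C_a).\tag{6}$$

Put $t_a=\sum_{j\in\mathcal C_a}Z_{jj}$. By Lemma 3.1(a), changing one column changes $t_a$ by at most one. Let $\ell^*$ be the conditional mean of $t_a/n_a$ given the other clusters. The bounded differences inequality gives $|\ell^*-\ell_a|\le\xi/2$ w.o.p. Fix the other clusters so that this holds. Then $\ell^*\le1-\gamma/2$.

Delete $h=\lfloor\gamma n_a/4\rfloor$ columns of cluster $a$. Let $Q_0$ be the matrix $Q$ of the remaining data, and put $A=B_a^\top Q_0B_a\succ0$. Deleting columns of cluster $a$ cannot increase $t_a$, because the diagonal entries of the other clusters cannot decrease and the trace stays equal to $m$.

Restore one deleted column $B_ag$. Its diagonal entry is $g^\top Ag/(1+g^\top Ag)$. By exchangeability,
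$$\mathbb E\frac{g^\top Ag}{1+g^\top Ag}\le\frac{(1-\gamma/2)n_a}{n_a-h+1}\le1-\frac\gamma4.$$
By (F3), $\mathbb E\min\{1,C(\operatorname{tr}A)^{-1/2}\}\ge\gamma/4$. Hence $\operatorname{tr}A\le C\gamma^{-2}$ with probability at least $\gamma/8$.

On this event, let $\mathcal E$ be spanned by the top $\lfloor ch\rfloor$ eigenvectors of $A$. Then $A^{-1}\succeq c\gamma^2hI$ on $\mathcal E^\perp$. Restore all $h$ columns, and let $G$ be their coefficient matrix. The Woodbury identity gives
$$B_a^\top QB_a=(A^{-1}+GG^\top)^{-1}.$$
With probability at least $1/2$, both bounds in (F2) hold for $G$ and $\mathcal E$. Let $v$ be a unit vector and $c'$ a small constant. If the component of $v$ in $\mathcal E^\perp$ has norm at least $c'\sqrt\gamma$, then $v^\top A^{-1}v\ge c\gamma^4d$. Otherwise
$$|G^\top v|\ge\sqrt h/4-Cc'\sqrt{\gamma d}\ge c\sqrt{\gamma d}.$$
So $\|Q^{1/2}B_a\|\le\rho/2$ with probability at least $\gamma/16\ge1/d$.

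This inequality says that $|B_a^\top u|\le(\rho/2)|Y^\top u|$ for all $u$. Perturbing $G_a$ by at most $d^{1/20}$ in norm then changes $|Y^\top u|$ by at most half its value. By (F1), the first bound in (6) holds w.o.p. On the set where it holds, $Z$ is $\sqrt2\rho$-Lipschitz in $G_a$, by Lemma 3.1(b). Thus (F1) gives $|Z_{jj}-\ell^*|\le\xi/2$ w.o.p., proving (6).

*Step 2: part (a).* It remains to treat $\ell_a>1-\gamma$. Replace $B_a$ by $\theta B_a$ with $0<\theta\le1$. Let $Y_a$ and $Y_{-a}$ be the original columns inside and outside cluster $a$. For $j\in\mathcal C_a$, the diagonal entry becomes
$$y_j^\top\big(Y_aY_a^\top+\theta^{-2}Y_{-a}Y_{-a}^\top\big)^{-1}y_j.$$
It is continuous and nondecreasing in $\theta$. As $\theta\to0$, the sum of these entries tends to
$$m-\operatorname{rank}Y_{-a}\le n_a-\lfloor\varepsilon d/2\rfloor<(1-\gamma)n_a.$$
So some deterministic $\theta$ makes their mean equal to $1-\gamma$. Step 1 at this value, together with monotonicity, gives $Z_{jj}\ge1-\gamma-\xi$ w.o.p. This proves (a).

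*Step 3: concentration of the second feature.* From now on all $\ell_a\le1-\gamma$. By (6) and Lemma 3.1(b), $Z$ is $\sqrt2\rho$-Lipschitz in all coefficients jointly, on a set of overwhelming probability. Each $(W^2)_{ij}$ lies in $[0,1]$ and is 4-Lipschitz in $Z$. For distinct $i\in\mathcal C_a$ and $j\in\mathcal C_b$, its mean $f_{ab}$ depends only on $a,b$. By (F1), it is w.o.p. within $\xi$ of this mean.

Let $\mu_a$ have entries $f_{ab}/\sqrt n$ on $\mathcal C_b$ for $b\in J$, and zero elsewhere. Then $|\phi'_j-\mu_a|\le\xi+n^{-1/2}\le2\xi$ for $j\in\mathcal C_a$.

Exchangeability also gives $\mathbb EZ_{ij}^2\le C/d$ for $i\ne j$. Hence, by (F1), all off-diagonal entries satisfy $|Z_{ij}|\le\xi$ w.o.p.

*Step 4: the whitened covariances differ.* Remove a fixed set $\mathcal I$ consisting of two samples from each cluster. Use primes for the remaining data, and put
$$H=Y_{\mathcal I}^\top Q'Y_{\mathcal I},\qquad A_a=(1-\ell_a)^2(Q')^{1/2}B_aB_a^\top(Q')^{1/2}.$$
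The Woodbury identity gives $I+H=(I-Z_{\mathcal I\mathcal I})^{-1}$. W.o.p., $Z_{\mathcal I\mathcal I}$ is within $2k\xi$ in operator norm of the diagonal matrix of the $\ell_a$. Expanding the inverse shows that, for distinct $i,j\in\mathcal I$ in clusters $a,b$,
$$\zeta_{ij}:=(1-\ell_a)(1-\ell_b)H_{ij}=Z_{ij}+O(\kappa^C\xi^2).\tag{7}$$
On the same event, $Q'\preceq(1-\|Z_{\mathcal I\mathcal I}\|)^{-1}Q\preceq2Q/\gamma$. By (6) and (F2), the event
$$\mathcal A=\{\|A_a\|\le\kappa^C/d\ \text{ and }\ \|G'_a\|\le C\sqrt d\ \text{ for all }a\in J\}$$
therefore holds w.o.p. It depends only on the remaining data.

Fix $a\in J$. Let $\Pi_a$ project onto $\ker A_a$, which has dimension $m-d$. The rows of $(Q')^{1/2}Y'$ are orthonormal. So on $\mathcal A$,
$$m-d=\sum_b\|\Pi_a(Q')^{1/2}B_bG'_b\|_F^2\le\frac{Cd}{\gamma^2}\sum_b\operatorname{tr}\big(\Pi_a(A_b-A_a)\big)\le\frac{Cd\sqrt{m-d}}{\gamma^2}\sum_b\|A_b-A_a\|_F.$$
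Apply Cauchy–Schwarz and take expectations. For some deterministic $b\ne a$,
$$\mathbb E\big[\|A_a-A_b\|_F^2\mathbf 1_{\mathcal A}\big]\ge\kappa^{-C}/d.\tag{8}$$

*Step 5: the centers differ.* For any two clusters $u,v$, possibly equal, take distinct $i,j\in\mathcal I$ in these clusters and put $w_{uv}=\mathbb EW_{ij}$. Given the remaining data, $\mathbb E\zeta_{ij}^2=\operatorname{tr}(A_uA_v)$. On $\mathcal A$, (F3) gives $\mathbb E\zeta_{ij}^4\le\kappa^C/d^2$. Using (7) and $0\le x^2-\min\{x^2,\tau^2\}\le x^4/\tau^2$, we obtain
$$\tau w_{uv}=\mathbb E\big[\operatorname{tr}(A_uA_v)\mathbf 1_{\mathcal A}\big]+O\Big(\frac{\kappa^C}{d^2\tau^2}+\kappa^C\tau\xi^2\Big).$$
The constants here and in (8) do not depend on $C_1$. The error is $O(\kappa^{C-2C_1}d^{-1}+\kappa^{C+C_1}d^{-13/10})$. Choosing $C_1$ large and then $c_0$ small makes it less than one eighth of the right side of (8). Consequently, with $C$ now depending on $C_1$,
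$$w_{aa}+w_{bb}-2w_{ab}\ge\kappa^{-C}/\sqrt d.$$

Put $z=\mathbf 1_{\mathcal C_a}/n_a-\mathbf 1_{\mathcal C_b}/n_b$. Then $|z|^2\le4/d$ and $\mathbb Ez^\top Wz=w_{aa}+w_{bb}-2w_{ab}+O(\tau/d)$. Therefore
$$f_{aa}+f_{bb}-2f_{ab}+O(1/d)=\mathbb E|Wz|^2\ge\frac{(\mathbb Ez^\top Wz)^2}{|z|^2}\ge\kappa^{-C}.$$
One of $f_{aa}-f_{ab}$ and $f_{bb}-f_{ab}$ is thus at least $\kappa^{-C}$. Each cluster occupies at least a fraction $1/(2k)$ of the coordinates, so $|\mu_a-\mu_b|\ge\kappa^{-C_2}$ for a suitable $C_2$. ∎

**Proof (of Lemma 3.4).** The law of Gaussian data is unchanged when the columns within each cluster are mixed by a rotation. We may therefore write $P=OP_0O^\top$, where $O$ is uniform in $SO(\nu)\times SO(\nu)$ and independent of $P_0$. Condition on $P_0$. Since $O$ commutes with $S$, this fixes $t$ and $q$.

For $u$ uniform on the sphere of $\mathbb R^\nu$, the Hanson–Wright inequality gives
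$$|u^\top Au-\operatorname{tr}A/\nu|\le C\big(\|A\|_F\sqrt L+\|A\|L\big)/\nu$$
with probability at least $1-n^{-12}$. Applying it to the diagonal blocks of $P_0$ proves (a). Applying it to those of $P_0SP_0$ gives
$$(PSP)_{jj}=(t+s_jq)/n+O(\omega/n).$$
Since $((P\circ P)s)_j=(PSP)_{jj}$ and $\operatorname{tr}(PSP)=t$, it follows that $\|Ns\|_\infty\le C\omega/n$.

Let $y\in\{0,\pm1,\pm2\}^n$ have $e\ge1$ nonzero entries, and put $x=\Pi y$. Then $|x|^2\le4e$ and $\|x\|_\infty\le4$. The function
$$f=\big(x^\top(P\circ P)x\big)^{1/2}=\|P_0O^\top\operatorname{diag}(x)OP_0\|_F$$
is 8-Lipschitz in $O$. Concentration on products of rotation groups gives $\Pr(|f-\mathbb Ef|>u)\le2e^{-cnu^2}$ (Meckes, 2019, Chapter 5). In particular, $\bar f=(\mathbb Ef^2)^{1/2}$ is within $C/\sqrt n$ of $\mathbb Ef$. There are at most $(4n)^e$ such vectors $y$. So with probability at least $1-n^{-11}$, for all $e$ and all $y$,
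$$|f-\bar f|\le C\sqrt{eL/n}.\tag{9}$$

Write $x=bs+x_++x_-$, where $b=\langle y,s\rangle/n$ and each $x_\pm$ is supported on one cluster and sums to zero. By permutation symmetry,
$$\bar f^2=b^2q+\lambda_+|x_+|^2+\lambda_-|x_-|^2,$$
where $\lambda_\pm=\mathbb EP_{jj}^2-\mathbb EP_{jj'}^2$ for distinct $j,j'$ in the corresponding cluster. Both $\operatorname{Var}P_{jj}$ and $\mathbb EP_{jj'}^2$ are $O(p/n^2)$. If $|t|\le3C_0\sqrt{pL}$, this gives
$$\lambda_\pm=\Big(\frac{p\pm t}n\Big)^2+O\Big(\frac p{n^2}\Big)=\frac{p^2}{n^2}+O\Big(\frac\omega n\Big).$$
It follows that
$$\bar f^2-(p/n)^2|x|^2=b^2\Delta+O(\omega e/n),\qquad\bar f^2\le C(e/n)(q+p^2/n).$$
The second bound and (9) give $|f^2-\bar f^2|\le C\omega e/n$. Since $y^\top Ny=f^2-(p/n)^2|x|^2-b^2\Delta$, we conclude that $|y^\top Ny|\le C\omega e/n$. Polarization, using $y+z$ and $y-z$, finishes (b). ∎

**Proof (of Lemma 3.5).** Condition on $\Phi$. The two projected covariances have rank $d$, and their sum is nonsingular. An invertible change of coordinates, which leaves $P$ unchanged, turns them into $I\pm\operatorname{diag}(\theta_i)$ with $|\theta_i|\le1$. Each covariance has nullity $n-p-d\ge p$. Hence at least $p$ of the $\theta_i$ equal $1$ and at least $p$ equal $-1$, so
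$$\sum_{i=1}^{n-p}(1-\theta_i^2)\le n-3p.\tag{10}$$
In these coordinates the rows $v_i$ of the projected data are independent, with $v_i\sim N(0,I+\theta_iS)$.

Let $P_i$ project onto the orthogonal complement of the rows other than $v_i$. The vectors $w_i=P_iv_i/(v_i^\top P_iv_i)$ form the dual basis of the rows. Thus $I-P=\sum_iv_iw_i^\top$, and
$$p-q=\operatorname{tr}\big(SPS(I-P)\big)=\sum_iw_i^\top SPSv_i.\tag{11}$$
Fix $i$, and write $v=v_i$ and $\theta=\theta_i$. Since $P=P_i-P_ivv^\top P_i/(v^\top P_iv)$, the $i$-th term equals $(\alpha_1\alpha_2-\alpha_3\alpha_4)/\alpha_1^2$, where
$$\alpha_1=v^\top P_iv,\quad\alpha_2=v^\top P_iSP_iSv,\quad\alpha_3=v^\top P_iSP_iv,\quad\alpha_4=v^\top P_iSv.$$
The matrix $P_i$ is independent of $v$. Apply the Hanson–Wright inequality to these four forms for every $i$. With probability at least $1-n^{-10}$, each form $v^\top Av$ is within $C(\|A\|_F\sqrt L+L)$ of $\operatorname{tr}(A(I+\theta S))$.

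Work on this event, and suppose $|t|\le3C_0\sqrt{pL}$. Put $q_0=p^2/n$, so that $L\le q_0\le p$. If $q>2q_0$, then $\Delta>q_0\ge p^3/n^2$ and we are done. Assume $q\le2q_0$. Replacing $P$ by $P_i$ changes $p$, $t$ and $q$ by at most 2. Therefore
$$\alpha_1=p+\theta t+O(\sqrt{pL}),\qquad\alpha_2=q+\theta t+O(\sqrt{q_0L}),$$
$$\alpha_4=t+\theta p+O(\sqrt{pL}),\qquad\alpha_3=t+\theta q+O(\sqrt{q_0L}).$$
Using $|t|\le\sqrt{pq}$, we obtain
$$\alpha_1\alpha_2-\alpha_3\alpha_4=(1-\theta^2)(pq-t^2)+O(p\sqrt{q_0L}).$$
Also $\alpha_1^2=p^2(1+O(\sqrt{L/p}))$. So the $i$-th term of (11) is at most $(1-\theta_i^2)q/p+C\sqrt{L/n}$. Summing and using (10) gives
$$p-q\le(n-3p)\frac qp+C\sqrt{nL}.$$
Rearranging,
$$q\ge\frac{p^2}{n-2p}\Big(1-\frac{C\sqrt{nL}}p\Big).$$
By (3), $C\sqrt{nL}/p\le p/(10n)$. Hence $q\ge(p^2/n)(1+p/n)$, which is the claim. ∎

**Proof (of Lemma 4.1).** In the Frobenius metric, $SO(m)$ has Ricci curvature $(m-2)/4$ (Meckes, 2019). Along a unit-speed geodesic $Oe^{uA}$, the second derivative of $\langle O,F\rangle$ at $u=0$ is $\langle OA^2,F\rangle$. Its absolute value is at most $\|F\|$. By the Bakry–Émery criterion (Ledoux, 2001), if $\|F\|\le(m-2)/8$, the measure with density proportional to $e^{\langle O,F\rangle}$ has Poincaré constant at most $8/(m-2)$. The Hessian of $\psi$ is the covariance of $O$ under this measure. This proves the first assertion.

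For the second, invariance under left and right rotations lets us take $F$ diagonal, with entries of either sign. Conjugation by diagonal sign matrices shows that $\nabla\psi(F)$ is diagonal too. Fix $i$, choose $j\ne i$, and obtain $F_0$ by setting $F_{ii}$ and $F_{jj}$ to zero. Negating rows $i$ and $j$ of $O$ shows that $(\nabla\psi(F_0))_{ii}=0$. The first assertion gives
$$|(\nabla\psi(F))_{ii}|\le\frac Cm\|F-F_0\|_F\le\frac{C\|F\|}m.\qquad∎$$
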